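# Permuted Supermodular Problems with Forbidden Edges, their Hidden Numberings and the Conservative Dichotomy

Claude

*Autonomous unpublished manuscript*

Labeling problems with qualities in $\mathbb Q\cup\{-\infty\}$ are studied. A pairwise permuted supermodular problem is shown to be solvable with one max-flow computation, although its numberings are not given and deciding their existence is NP-complete. The method extends to finite languages of any arity with unrestricted vertex qualities. Either a path in an explicit graph proves the language NP-hard, or every problem over it becomes supermodular once useless labels are deleted and the others are ordered. For a fixed language of the second kind this reduction takes linear time. With polynomially bounded integer weights, a randomized algorithm then finds the optimum in almost linear time.

**Key words:** labeling, permuted supermodularity, conservative valued constraints, max-flow, dichotomy.

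## Preface

A pairwise supermodular labeling problem reduces to max-flow [2, 3]. The reduction needs a numbering of the labels of each object. If suitable numberings exist but are not given, the problem is called permuted supermodular. For finite qualities the numberings can be recovered in polynomial time [4].

Schlesinger, Antoniuk and Vodolazskii [1] observed that this route is closed when edges may have quality $-\infty$, and they regarded the resulting class as inaccessible to max-flow. For integer qualities they solved it by repeated diffusion. Their algorithm returns an optimal labeling or declines the problem, and it never declines a permuted supermodular one. Virtual arc consistency also works without the numberings [5].

We ask what the absence of the numberings really costs, and how much an algorithm of this kind can solve. There are three answers.

1. A pairwise permuted supermodular problem needs one max-flow computation. For a fixed number of labels, the remaining work is linear.
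2. Every fixed finite language with unrestricted vertex qualities (a *conservative* language) is NP-hard or reduces in linear time to supermodular optimization with known numberings. In the second case, problems of size $n$ with polynomially bounded integer weights are solved in randomized time $n^{1+o(1)}$. The same reduction serves all these languages and needs only the tables of the problem.
3. Which case holds can be decided in polynomial time, even when the label set and the explicitly listed tables of the language are the input.

The division of conservative languages into polynomial and NP-hard ones is known. Takhanov proved it for tables with values $0$ and $-\infty$ [6], and Kolmogorov and Živný proved it in general [7]. Following Cohen, Cooper and Jeavons [8], the algorithm of [7] establishes strong 3-consistency and then uses multimorphisms of the language to reach a supermodular problem. The idea that propagation and reordering lead to supermodularity is thus theirs. It also gives a polynomial algorithm for the class of [1], once the required tournaments are found from parity equations.

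Strong 3-consistency, however, keeps a relation for every two objects, and its standard implementation takes cubic time. Another known method solves a Sherali–Adams linear program [9]. The method below needs neither, and it gives a short independent proof of the dichotomy. To our knowledge, the running times and the polynomial test above are new. Polynomial tests were known for minimum cost homomorphisms to a digraph [10] and for the different dichotomy of conservative decision problems [11].

Some tools are borrowed. Graphs on pairs of labels appear in [4, 6, 7] and recently in [12], and the induction in Theorem 5 is close to one in [7]. Section 4 is modelled on Gallai's theory of transitive orientations, in particular on the triangle lemma [13].

The paper begins with two examples and the formulation of the results. Sections 3–5 construct the numberings. Sections 6 and 7 derive the running times and the dichotomy.

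## 1. Two simplest examples with forbidden edges

In the first example the numberings are hard to find. A related result for max-closed constraints is given in [14]. Formal definitions follow in Section 2.

**Theorem 1.** It is NP-complete to decide whether a pairwise problem with three labels and qualities $0$ and $-\infty$ is permuted supermodular.

**Proof.** Given numberings are easily checked. For hardness, take a list of triples of Boolean variables. It is NP-complete to decide whether some assignment leaves no triple constant [15].

Create an object with labels $0,1,2$ for each variable and each triple. For $j=0,1,2$, join each triple to its $j$-th variable by a table that allows only $(j,0)$ and $(j+1,1)$, with addition modulo 3. This table is supermodular exactly when "$j$ precedes $j+1$" at the triple has the same truth value as "$0$ precedes $1$" at the variable. The six orders of three labels give exactly the six non-constant patterns of the three statements "$j$ precedes $j+1$". So the numberings exist if and only if the assignment does. ∎

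The labels that cause this difficulty belong to no labeling of finite quality. We will see that the difficulty disappears when unsupported labels are removed.

In the second example three objects form a cycle, and the labels are $0,1,2,*$. Two tables require equal labels. The third allows $(0,1),(1,2),(2,0),(*,*)$; compare [16, Example 5]. Every label is supported by every table, but no suitable numberings exist, since the pairs $(0,1),(1,2),(2,0)$ would all have the same direction. Still, the problem is easy, because only the label $*$ can be used. A general algorithm has to discover useless labels of this kind too.

## 2. Main concepts and formulation of the results

Let $T$ and $K$ be finite sets of objects and labels. An element $(t,k)\in T\times K$ is a *vertex*. A *table* of arity $r_f$ is a function $f:K^{r_f}\to\mathbb Q\cup\{-\infty\}$. Tuples of finite value are *admissible*. A table is given by the list of its $d_f$ admissible tuples and their values.

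A *term* is a table together with a list $t_1,\dots,t_{r_f}$ of objects, not necessarily distinct. A *problem* consists of $m$ terms and rational vertex qualities $q(t,k)$. It asks for a labeling $\lambda:T\to K$ that maximizes

$$G(\lambda)=\sum_{t\in T}q(t,\lambda(t))+\sum_f f(\lambda(t_1),\dots,\lambda(t_{r_f})).$$

The problem is *pairwise* if all arities are at most two.

A labeling is *admissible* if its quality is finite. A vertex is *dead* if it belongs to no admissible labeling. Deleting a vertex also deletes the tuples that use it, and $K(t)$ denotes the labels that remain at $t$. The problem is *arc consistent* if for every term, coordinate $i$ and label $k\in K(t_i)$, some admissible tuple has $k$ at coordinate $i$.

An *ordering* is a linear order on each $K(t)$. It defines the coordinatewise minimum $\wedge$ and maximum $\vee$ of tuples. The problem is *supermodular* for this ordering if

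$$f(u\wedge v)+f(u\vee v)\ge f(u)+f(v)$$

for every term and all its admissible tuples $u,v$. It is *permuted supermodular* if such an ordering exists. For pairwise problems this is the notion of [1, Section 5].

Let $u,v$ be admissible tuples of a term, and let $D=D(u,v)$ be the set of coordinates where they differ. For $X\subseteq D$, the *mixture* $u^X$ equals $v$ on $X$ and $u$ elsewhere. The set $X$ and its mixture are *proper* if $X\ne\varnothing,D$. Distinct admissible tuples $u,v$ are *bound* in either of two cases:

- no proper mixture is admissible;
- for some proper $X$, no proper mixture other than $u^X,u^{D\setminus X}$ is admissible, and $f(u^X)+f(u^{D\setminus X})<f(u)+f(v)$.

In both cases

$$f(u^Y)+f(u^{D\setminus Y})<f(u)+f(v)\quad\text{for every proper }Y.\tag{1}$$

For a pairwise table, (1) is equivalent to being bound. Being bound is symmetric in $u,v$. It is unaffected by multiplying the table by a positive number, or by deleting vertices that $u$ and $v$ do not use.

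A *pair* $(t;a,b)$ is an ordered pair of distinct labels at an object $t$. We omit $t$ when it is clear. A *step* is given by a term, bound tuples $u,v$ of that term, and coordinates $i,j\in D(u,v)$. It leads from the pair $(t_i;u_i,v_i)$ to the pair $(t_j;u_j,v_j)$. It *carries* a label $k$ to every label of the set

$$N(k)=\{z_j\mid z\text{ is admissible for this term and } z_i=k\}.\tag{2}$$

A *walk* is a sequence of steps, each starting at the pair where the preceding one ends. It carries labels by composition. A walk from $(t;a,b)$ to $(t';a',b')$ carries $a$ to $a'$ and $b$ to $b'$. It also carries $\lambda(t)$ to $\lambda(t')$ for every admissible labeling $\lambda$.

An **obstruction** is a walk from some pair $(t;a,b)$ to its reverse $(t;b,a)$ that carries $a$ to $a$.

The main result follows. Arithmetic operations and comparisons are counted at unit cost.

**Theorem 2.** There is a deterministic algorithm that takes any problem and, in

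$$O\Big(|T||K|^3+\sum_f r_f\,(|K|+d_f^3)\Big)\tag{3}$$

operations, returns one of the following:

a) an obstruction;

b) a set of dead vertices and an ordering for which the problem is supermodular after these vertices are deleted.

For a permuted supermodular problem the outcome is always b).

**Theorem 3.** Every problem with outcome b) is solved in strongly polynomial time. A pairwise permuted supermodular problem, given without its ordering, is solved with $O(|T||K|^3+m|K|^4)$ operations and one max-flow computation on $O(|T||K|)$ nodes and $O(|T||K|+m|K|^2)$ arcs. The same number of operations suffices to decide whether an arc consistent pairwise problem is permuted supermodular.

A *language* $\Gamma$ is a finite set of tables over $K$. In a *problem over* $\Gamma$, all tables are positive multiples of tables of $\Gamma$, and the vertex qualities are arbitrary. Steps, walks and obstructions of $\Gamma$ are defined as above, with the objects omitted.

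**Theorem 4.** Whether $\Gamma$ has an obstruction can be decided in time polynomial in $|K|$ and the size of its tables. For fixed $\Gamma$ the following holds.

a) If $\Gamma$ has an obstruction, the class of problems over $\Gamma$ is NP-hard.

b) Otherwise every problem over $\Gamma$ reaches outcome b) of Theorem 2 in $O(n)$ operations, where $n=|T|+m$. If the multipliers and vertex qualities are integers of absolute value $n^{O(1)}$, a randomized algorithm solves it in time $n^{1+o(1)}$ with high probability.

## 3. Tied pairs and their exchange property

Two pairs are *tied*, written $\sim$, if a walk, possibly empty, leads from one to the other. Interchanging $i$ and $j$ shows that this is an equivalence. Interchanging $u$ and $v$ shows that reverses of tied pairs are tied. The equivalence classes will be called *classes*.

**Theorem 5.** Let $u,v$ be admissible tuples of a term, and let $D(u,v)$ be the disjoint union of $X$ and $X'$. Suppose that no pair $(u_i,v_i)$ with $i\in X$ is tied to a pair $(u_j,v_j)$ with $j\in X'$. Then

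$$f(u^X)+f(u^{X'})\ge f(u)+f(v).\tag{4}$$

In particular, both mixtures are admissible.

**Proof.** We use induction on $|D|$ and write $h(Y)=f(u^Y)$. If $X$ or $X'$ is empty, (4) is an equality. Otherwise $u,v$ are not bound, since all pairs $(u_i,v_i)$ of bound tuples are tied. If no proper mixture other than $u^X,u^{X'}$ is admissible, this already gives (4).

So let $u^Y$ be admissible for some $Y\notin\{\varnothing,X,X',D\}$. Interchanging $X$ and $X'$ if necessary, we may assume that $Z=Y\cap X$ is neither empty nor equal to $X$. The induction hypothesis for $u,u^Y$ shows that $u^Z$ is admissible. For $u^Z,v$ it gives

$$h(X)+h(Z\cup X')\ge h(Z)+h(D).$$

Thus $u^{Z\cup X'}$ is admissible, and the hypothesis for $u,u^{Z\cup X'}$ gives

$$h(Z)+h(X')\ge h(\varnothing)+h(Z\cup X').$$

Add the two inequalities and cancel the finite numbers $h(Z)$ and $h(Z\cup X')$. ∎

We will use the following consequence for the sets (2):

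$$k'\in N(k),\quad l'\in N(l),\quad k'\notin N(l)\quad\Longrightarrow\quad(k,l)\sim(k',l').\tag{5}$$

Indeed, the premises imply $k\ne l$ and $k'\ne l'$. Take admissible tuples $x,y$ with $(x_i,x_j)=(k,k')$ and $(y_i,y_j)=(l,l')$. Let $X$ consist of the coordinates $s$ with $(x_s,y_s)\sim(k,l)$. The mixture $x^X$ is admissible by Theorem 5. If $j\notin X$, it shows that $k'\in N(l)$, which is false.

Given an ordering, the *direction* of a pair $(a,b)$ is increasing if $a<b$ and decreasing otherwise.

**Theorem 6.** If the problem is supermodular for an ordering, tied pairs have the same direction. Conversely, let subsets $K'(t)\subseteq K(t)$ be ordered so that any two tied pairs with labels in these subsets have the same direction. Then the restriction of the problem to these subsets is supermodular.

**Proof.** For admissible $u,v$ put $X=\{i\mid u_i<v_i\}$, so that $u^X=u\vee v$ and $u^{D\setminus X}=u\wedge v$. If the term is supermodular and $u,v$ are bound, then $X$ is not proper, by (1). Hence every step preserves direction. For the converse, apply Theorem 5 to $X$. ∎

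It remains to direct the classes so that the result is transitive at each object. Theorem 1 shows that this is hard in general. Arc consistency imposes enough structure to make it easy.

## 4. Triangles of labels and their formal properties

In this section the problem is arc consistent, so all sets $N(k)$ are non-empty.

**Theorem 7.** Let $a,b,c$ be distinct labels at one object, with $(a,c)\not\sim(a,b)$ and $(c,b)\not\sim(a,b)$. Let a walk lead from $(a,b)$ to $(a',b')$ and carry $c$ to $c'$. Then $c'\ne a',b'$, and

$$(a',c')\sim(a,c),\qquad(c',b')\sim(c,b).$$

**Proof.** The conclusion reproduces the hypothesis at the end of the walk, so it suffices to treat one step. Let it be given by $f,u,v,i,j$, and let $z$ be admissible with $z_i=c$ and $z_j=c'$. Denote the classes of $(a,b),(a,c),(c,b)$ by $P,Q,R$. Then $P\ne Q$, $P\ne R$, and $(u_s,v_s)\in P$ for all $s\in D=D(u,v)$. Put

$$J=\{s\mid (u_s,z_s)\in Q\text{ and }(z_s,v_s)\in R\}.$$

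We have $i\in J$ and must show that $j\in J$. Write $\langle x,y\rangle$ for the tuple equal to $x$ on $J$ and to $y$ elsewhere.

1. Let $z'$ equal $z$ where $(z_s,v_s)\in R$, and $v$ elsewhere. It is admissible by Theorem 5. No $(u_s,v_s)$ belongs to $Q$, so the coordinates with $(u_s,z'_s)\in Q$ are exactly those of $J$. Theorem 5 for $u,z'$ shows that $\langle z,u\rangle$ is admissible.

2. Similarly, let $z''$ equal $z$ where $(u_s,z_s)\in Q$, and $u$ elsewhere. It is admissible, and the coordinates with $(z''_s,v_s)\in R$ are exactly those of $J$. So $\langle z,v\rangle$ is admissible.

3. The tuples $u$ and $\langle z,v\rangle$ form pairs of class $Q$ on $J$ and of class $P$ on $D\setminus J$. The tuples $\langle z,u\rangle$ and $v$ form pairs of class $R$ on $J$ and of class $P$ on $D\setminus J$. Theorem 5 gives

$$f\langle z,u\rangle+f\langle u,v\rangle\ge f(u)+f\langle z,v\rangle,$$

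$$f\langle z,v\rangle+f\langle v,u\rangle\ge f\langle z,u\rangle+f(v).$$

After addition and cancellation,

$$f(u^{D\setminus J})+f(u^{D\cap J})\ge f(u)+f(v).$$

By (1), the set $D\cap J$ is not proper. It contains $i$, so it equals $D$ and contains $j$. ∎

Three distinct labels at one object form a *free triangle* if, for each of them, the two pairs that lead from it to the other two are not tied. Theorem 7 applies to each side of a free triangle, in either direction. Since every label is carried to some label, we obtain:

> If $a,b,c$ is a free triangle and $(a',b')\sim(a,b)$, there is a free triangle $a',b',c'$ whose sides are tied to the corresponding sides of $a,b,c$. (6)

**Theorem 8.** If $(a,b)$ is a side of a free triangle, no walk that starts at $(a,b)$ carries $a$ and $b$ to the same label.

**Proof.** Let $c$ be the third label, and let $A,B,C$ be the sets of all labels to which the walk carries $a,b,c$. We show by induction on its length that every triple in $A\times B\times C$ is a free triangle. In particular, $A\cap B=\varnothing$. The claim holds for the empty walk. Consider one more step, with its sets (2).

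1. *For a free triangle $x,y,z$, the sets $N(x),N(y),N(z)$ are all equal or pairwise disjoint.*

Suppose that a label $l$ lies in $N(x)$ and $N(y)$ but not in $N(z)$. Take $l'\in N(z)$. By (5), $(x,z)\sim(l,l')\sim(y,z)$, which contradicts freeness. So no label lies in exactly two of the sets.

Suppose next that $l$ lies in all three sets and $l'$ lies only in $N(x)$. By (5), $(x,y)\sim(l',l)\sim(x,z)$, again a contradiction. This proves the assertion.

2. *All triples in $A\times B\times C$ fall under the disjoint case.*

The step leads from some pair $(x,y)\in A\times B$ to a pair $(x',y')$. For $z\in C$, Theorem 7 gives $x'\notin N(z)$, whereas $x'\in N(x)$. So the triple $x,y,z$ falls under the disjoint case. Two triples with two common members fall under the same case, and every triple is reached by changing one member at a time.

3. Every new triple $x',y',z'$ has $x'\in N(x)$, $y'\in N(y)$, $z'\in N(z)$ for some triple $x,y,z$ in $A\times B\times C$. By disjointness and (5), its members are distinct and its sides are tied to the corresponding sides of $x,y,z$. Hence it is free. ∎

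## 5. The algorithm that constructs the numberings

1. *While some vertex $(t_i,k)$ has no admissible tuple at coordinate $i$ of some term, delete it.*

   Comment. Only dead vertices are deleted, and the problem becomes arc consistent. Pairs, classes and triangles below refer to this arc consistent problem.

2. *Find all bound tuples and compute the classes.*

3. *If some pair is tied to its reverse, search for an obstruction. If there is one, return it and stop.*

   Comment. Take the graph with nodes $(t;a,b,c)$, where $a\ne b$. For bound $u,v$, admissible $z$ and $i,j\in D(u,v)$, join $(t_i;u_i,v_i,z_i)$ to $(t_j;u_j,v_j,z_j)$. An obstruction exists exactly when some node $(t;a,b,a)$ is connected to $(t;b,a,a)$.

4. *Merge the classes into groups: whenever $a,b,c$ is a free triangle, listed in any order, put $(a,b)$ and $(a,c)$ in one group. Give the groups arbitrary distinct numbers. Let $\nu(t;a,b)$ be the number of the group of $(t;a,b)$.*

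   Comment. Merging two classes does not entail merging their reverses.

5. *Delete simultaneously all vertices $(t,a)$ such that $\nu(t;a,b)=\nu(t;b,a)$ for some $b$.*

6. *For the remaining labels at $t$, declare $a<b$ if $\nu(t;a,b)<\nu(t;b,a)$.*

In the second example of Section 1, the labels $0,1,2$ form a free triangle. Instruction 4 merges the class of $(0,1)$ with the class of $(0,2)$, which contains $(1,0)$. Instruction 5 then leaves only the label $*$.

**Proof of Theorem 2.**

1. *Instruction 6 gives an ordering for which the remaining problem is supermodular.*

Any two remaining labels at an object are compared in exactly one way. Tied pairs have equal numbers, and so do their reverses. Hence tied pairs have the same direction.

For transitivity it suffices to exclude cyclically directed triangles. A triangle that is not free has two tied pairs starting at one label. That label precedes both others or follows both. In a free triangle $a,b,c$, put $n_a=\nu(a,b)=\nu(a,c)$, and define $n_b,n_c$ likewise. The three labels are then compared as the numbers $n_a,n_b,n_c$ are. So we have an ordering, and Theorem 6 applies.

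2. *If $(t;a,b)$ is in the same group as a pair $p$, then $(t;a,e)\sim p$ for some label $e$.*

The two pairs are joined by a chain of ties and of merges made in instruction 4. We follow this chain, starting with $e=b$. A tie requires no change. Suppose the chain passes from $(x,y)$ to $(x,z)$ in a free triangle, and $(t;a,e)\sim(x,y)$. By (6) there is a label $e'$ with $(t;a,e')\sim(x,z)$, and we continue with $e'$.

3. *Instruction 5 deletes only dead vertices.*

Let $(t;a,b)$ and $(t;b,a)$ be in one group, and suppose $\lambda(t)=a$ for an admissible labeling $\lambda$. Then every walk from a pair at $t$ to a pair at $t$ carries $a$ to $a$.

Suppose first that $(a,b)$ is not a side of a free triangle. By (6), no pair of its class is such a side, so its group is just its class. A walk therefore leads from $(a,b)$ to $(b,a)$. This walk is an obstruction, and the algorithm would have stopped at instruction 3.

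Suppose now that $(a,b)$, and hence $(b,a)$, is a side of a free triangle. By part 2, a walk leads from $(t;b,a)$ to some $(t;a,e)$. It carries both $b$ and $a$ to $a$, contrary to Theorem 8.

4. *For a permuted supermodular problem, no group contains a pair together with its reverse.*

The problem remains supermodular for its unknown ordering after instruction 1. By Theorem 6, each class has one direction in that ordering. Suppose an increasing class $P$ is in the same group as its reverse. At an object where $P$ occurs, choose $(a,b)\in P$ with the smallest possible $a$. By part 2, $(a,e)\sim(b,a)$ for some $e$ at the same object. Then $(e,a)\in P$ and $e<a$, a contradiction.

For such a problem, therefore, instruction 3 performs no search and instruction 5 deletes nothing.

5. *The number of operations is (3).*

With a counter of supporting tuples for each term, coordinate and label, instruction 1 takes $O(r_f(|K|+d_f))$ operations per term. Whether $u,v$ are bound is decided by one scan of the table, in $O(r_fd_f)$ operations.

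In the graphs of instructions 2 and 3 it suffices to join one fixed coordinate of $D(u,v)$ to all the others. These graphs have $O(|T||K|^3)$ nodes and $O(\sum_f r_fd_f^3)$ edges, and their components are found in linear time. Instructions 4–6 inspect $O(|T||K|^3)$ triples and compute components once more. ∎

## 6. Solution of the ordered problem

We use three known results.

**(A)** A pairwise supermodular problem with finite qualities and a given ordering reduces, in time linear in the size of its full tables, to one minimum cut problem with $O(|T||K|)$ nodes and $O(|T||K|+m|K|^2)$ arcs [2, 3].

**(B)** A supermodular set function given by an evaluation procedure can be maximized with a strongly polynomial number of operations and evaluations [18].

**(C)** A sum of $n$ supermodular set functions, each depending on $O(1)$ elements and taking integer values of absolute value $n^{O(1)}$, can be maximized in time $n^{1+o(1)}$ with high probability. This is the reduction to max-flow of [19] combined with the max-flow algorithm of [20].

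To apply them, we remove the infinite values by a standard use of partial maximization [17]. Let the problem be supermodular for a known ordering. Discard the tuples that give different labels to a repeated object, which preserves supermodularity. Regard each $q(t,\cdot)$ as a further term. If some term has no admissible tuple, there is no admissible labeling.

Otherwise encode a label $a$ at $t$ by the vertex set $\{(t,k)\mid k\le a\}$. Encode a tuple $u$ by the union $S(u)$ of the codes of its labels, and encode labelings likewise. Let $V_f$ be the set of vertices at the objects of a term $f$. Put

$$M=1+\sum_f(\max f-\min f),\qquad \tilde f(X)=\max_u\big[f(u)-M\,|(X\cap V_f)\,\triangle\,S(u)|\big],\tag{7}$$

where all extrema are over admissible tuples.

The function $\tilde f$ is supermodular. Indeed, let $u,v$ attain the maxima for $X,Y$. Use $u\wedge v$ for $X\cap Y$ and $u\vee v$ for $X\cup Y$. The claim follows from the supermodularity of $f$ and the inequality

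$$|(X\cap Y)\triangle(S\cap S')|+|(X\cup Y)\triangle(S\cup S')|\le|X\triangle S|+|Y\triangle S'|,$$

which is checked element by element.

If $X$ encodes an admissible labeling $\lambda$, then $\sum_f\tilde f(X)=G(\lambda)$. For any other $X$, some term has $\tilde f(X)\le\max f-M$, so the sum is less than $\sum_f\min f$. A maximizer of the sum therefore gives an optimal labeling or shows that no labeling is admissible.

**Proof of Theorem 3.** The first statement follows from Theorem 2, construction (7) and (B).

For a pairwise table stored as an array, condition (1) is checked in constant time, so instruction 2 takes $O(|K|^4)$ operations per term. By part 4 of the preceding proof, the search in instruction 3 is not performed on a permuted supermodular problem. The ordering is thus found in $O(|T||K|^3+m|K|^4)$ operations.

Evaluating (7) on the codes of all combinations of two labels takes $O(|K|^4)$ operations per term. It gives finite supermodular tables, to which (A) applies.

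Finally, parts 1 and 4 of the preceding proof show that an arc consistent problem is permuted supermodular if and only if no group contains a pair together with its reverse. Only instructions 2 and 4 are needed to test this. ∎

## 7. Obstructions and NP-hardness

**Proof of Theorem 4.** To test $\Gamma$, build the graph of instruction 3 from its tables, with the objects omitted. The graph has at most $|K|^3$ nodes, and the test takes $O(|K|^3+\sum_{f\in\Gamma}r_fd_f^3)$ operations.

Suppose $\Gamma$ has no obstruction. An obstruction found in a problem over $\Gamma$ would become one of $\Gamma$ when the objects are omitted. So the outcome is always b). For fixed $\Gamma$, the bound (3) is $O(n)$. Construction (7) gives $n$ functions, each depending on $O(1)$ elements. Under the stated assumption on the weights, their values become polynomially bounded integers after multiplication by a common denominator of $\Gamma$. Now (C) proves statement b).

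Suppose $\Gamma$ has an obstruction from $(a,b)$ to $(b,a)$. Steps with $i=j$ change nothing, and we omit them.

1. *For each step, finite vertex qualities can be added to its table so that it equals zero at $u,v$ and is negative or $-\infty$ elsewhere.*

Write $h(Y)=f(u^Y)$. If no proper mixture is admissible, equalize the values at $u$ and $v$ using one coordinate of $D$. Otherwise take the set $X$ from the definition of bound tuples. By (1) there are rational numbers $\alpha,\beta$ with

$$h(D)+\alpha+\beta=h(\varnothing),\qquad h(X)+\alpha<h(\varnothing),\qquad h(D\setminus X)+\beta<h(\varnothing).$$

Add $\alpha$ to the label of $v$ at one coordinate of $X$, and $\beta$ to the label of $v$ at one coordinate of $D\setminus X$.

In both cases, subtract the common value at $u$ and $v$. Then put a sufficiently large finite penalty on the labels outside $\{u_s,v_s\}$ at every coordinate $s$.

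2. Place these modified tables on separate objects, and identify the last object of each step with the first object of the next. Let $F(k,l)$ be the best quality of this chain when its two end objects have labels $k,l$.

The quality of the chain is at most zero. It is zero only if every term takes its tuple $u$ or its tuple $v$. These tuples differ at the shared objects, so either all terms take $u$ or all take $v$. Also, $F(a,a)$ is finite, because the walk carries $a$ to $a$. Hence

$$F(a,b)=F(b,a)=0,\qquad F(a,a)=-\mu,\qquad F(b,b)<0,$$

where $0<\mu<\infty$ and $F(b,b)$ may be $-\infty$.

Add the constant $\mu$, and subtract $\mu$ for each end that has label $b$. The resulting function is zero at $(a,a),(a,b),(b,a)$ and less than $-\mu$ at $(b,b)$.

3. Given a graph, create an object for each node and put a copy of this chain on each edge. Give each node a reward $\mu$ for label $b$. Exclude labels other than $a,b$ at the nodes by a penalty proportional to the size of the graph.

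In an optimal labeling no two adjacent nodes have label $b$, since either that is inadmissible or changing one of them to $a$ improves the quality. So the optimum equals $\mu$ times the size of a largest independent set. Computing this size is NP-hard, which proves statement a). ∎

## 8. Concluding remarks: how wide is the permuted supermodular class?

Unless P = NP, every problem over a tractable conservative language is permuted supermodular once its dead vertices are removed. In this sense the class studied in [1] accounts for all tractable conservative languages. For a fixed language, the necessary deletions and the numberings are found in linear time.

The algorithm keeps the guarantee sought in [1] that every labeling it returns is optimal. When it declines a problem, it also gives a proof that the tables of that problem generate an NP-hard class.

Such a proof concerns the class, and the particular problem may still be easy, for example because it is acyclic. The bounds above are also polynomial rather than linear in the size of a single table. We do not know whether the term $m|K|^4$ in Theorem 3 can be reduced to nearly $m|K|^2$, which would matter for problems with many labels.
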